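# A Short Proof of the Consistency of Sequential Model Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short, self-contained proof that the sequential model averaging (SMA) estimator is consistent, which is Theorem 5 of Lan, Ma, Zhao, Wang and Tsai (2018). The main observation is that Jensen's inequality for the $n$-th power of the norm cancels the BIC weights, so that each SMA step is almost a greedy step. Section 1 defines the estimator and states the results. Section 2 compares the conditions and the argument with the original ones, and explains why one condition made explicit here is forced by the conclusion. Section 3 proves three elementary lemmas, and Section 4 derives the theorems.

## Section 1: Consistency Results for SMA

Let $(X_i,\varepsilon_i)$, $i=1,\dots,n$, be independent and identically distributed, and let $Y_i=X_i^\top\beta_0+\varepsilon_i$ with $\beta_0\in\mathbb R^p$. Assume $E(X_i\varepsilon_i)=0$ and $E(X_{ij}^2)=E(Y_i^2)=1$. The dimension, the distribution and $\beta_0$ may depend on $n$. Write $\mathbf Y=\mathbf X\beta_0+\varepsilon$, and let $\mathbf X_j$ be the $j$-th column of $\mathbf X$. The Euclidean and $L_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. On $\mathbb R^n$ we use $\langle u,v\rangle_n=u^\top v/n$ and its norm $\|\cdot\|_n$.

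Let $H_j$ be the orthogonal projection onto the span of $\mathbf X_j$, and let $H_0=0$ represent the null model. Put $\pi_0=\sqrt n\,p$ and $\pi_1=\dots=\pi_p=1$. SMA starts from $\widehat\beta^0=0$. At step $k\ge1$ it forms the residual $\mathbf Y_k=\mathbf Y-\mathbf X\widehat\beta^{k-1}$, the univariate fits $H_j\mathbf Y_k=\widehat\beta_{kj}\mathbf X_j$ for $j\geq 1$, and the extended BIC weights

$$
\widehat w_{kj}=\frac{\pi_j\|r_{kj}\|_n^{-n}}{\sum_{l=0}^p\pi_l\|r_{kl}\|_n^{-n}},\qquad r_{kj}=\mathbf Y_k-H_j\mathbf Y_k,\qquad 0\le j\le p. \tag{0.1}
$$

It then sets $\widehat\beta^k_j=\widehat\beta^{k-1}_j+\widehat w_{kj}\widehat\beta_{kj}$ for $1\le j\le p$, so that

$$
\mathbf Y_{k+1}=\sum_{j=0}^p\widehat w_{kj}\,r_{kj}. \tag{0.2}
$$

If $\mathbf X_j=0$, take $\widehat\beta_{kj}=0$. If some $r_{kj}=0$, place all the weight on such indices.

To treat the limit $\min\{K,n\}\to\infty$, take an arbitrary nonrandom sequence $K=K_n\to\infty$, and define

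$$
N=\sum_{j=0}^p\pi_j=p(1+\sqrt n),\qquad \delta=\frac{2\log N}{n},\qquad m=\min\{K,\lfloor1/\delta\rfloor\}.
$$

Let $\mathcal M=\mathcal M_n\subset\{1,\dots,p\}$ be a nonrandom model of size $s$, with complement $\mathcal M^c$ in $\{1,\dots,p\}$. For $v\in\mathbb R^p$, the vector $v_{\mathcal M}$ agrees with $v$ on $\mathcal M$ and is zero elsewhere. Let $\mathbf X_{(\mathcal M)}$ consist of the columns in $\mathcal M$, and put $\widehat\Sigma=n^{-1}\mathbf X_{(\mathcal M)}^\top\mathbf X_{(\mathcal M)}$ and $\Sigma=E\widehat\Sigma$. In the following conditions, $\mu,\tau_1,\tau_2$ are positive constants.

**(A1)** $\log p=o(n)$, and $E(X_{ij}^4)\le\mu$ and $E(X_{ij}^2\varepsilon_i^2)\le\mu$ for all $j$.

**(A2)** Either (a) $s^2=o(n)$ and the eigenvalues of $\Sigma$ lie in $[2\tau_1,\tau_2/2]$, or (b) $s=o(n)$ and the eigenvalues of $\widehat\Sigma$ lie in $[\tau_1,\tau_2]$ with probability tending to one.

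**(A3)** $\|\beta_{0,\mathcal M^c}\|\to0$ and $\|\mathbf X\beta_{0,\mathcal M^c}\|_n\to_p0$.

**(A4)** $\sum_{k=1}^K\sum_{j\in\mathcal M^c}\widehat w_{kj}\to_p0$.

**(A5)** There are nonrandom vectors $b=b_n$, supported on $\mathcal M$, with $\|b-\beta_0\|\to0$ and $\|b\|_1^2=o(m)$.

Note that $m\to\infty$ under (A1).

**Theorem 1.** *Under (A1)–(A5), $\|\widehat\beta^K-\beta_0\|\to_p0$.*

The next result is not used in the proof of Theorem 1. It shows that (A5) is automatic in the usual settings and that assuming it loses no generality.

**Theorem 2.** *Assume (A1)–(A3).*

*(i) Condition (A5) holds if $\|\beta_0\|_1=O(1)$, or if $s=o(m)$ (in particular, if $s$ is bounded), or if $\beta_0$ consists of the first $p$ terms of a fixed square-summable sequence.*

*(ii) If $\|\widehat\beta^L-\beta_0\|\to_p0$ for every sequence $L\to\infty$ with $L\le K$, then (A5) holds.*

## Section 2: Comparison with the Original Theorem and Proof

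The original conditions (C1)–(C6) and the formal statement of Theorem 5 are printed in the main article of Lan et al. (2018), whose text was not available for this note. We therefore compare with the hypotheses as they are invoked in the supplement, which contains the proof.

Condition (C1) bounds $\log p$ by a multiple of $n^\alpha$ with $\alpha<1$, and (C2) serves as an exponential tail condition. Condition (A1) asks for less on both counts. The original proof also uses $s\log p=o(n)$ and, through (C5), (C6) and its Lemma 3, two-sided sample eigenvalue bounds for all models of size at most $s$. Condition (A2) concerns the single model $\mathcal M$. Its form (a) is a population condition, from which we prove the sample bound, while form (b) admits any other assumptions that give this bound.

Condition (C5.2) is used to make $\lambda_{\max}(n^{-1}\mathbf X_{(\mathcal M^c)}^\top\mathbf X_{(\mathcal M^c)})\|\beta_{0,\mathcal M^c}\|^2$ negligible. This gives (A3), because the largest eigenvalue is at least any diagonal entry. The weight assumption in display (0.16) of the supplement is

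$$
|\mathcal M^c|\,K^2\sup_k\sum_{j\in\mathcal M^c}\widehat w_{kj}^2\to_p0,
$$

which gives (A4) by the Cauchy–Schwarz inequality. The supremum is printed there over $k>1$, but it bounds a sum starting at $k=1$, so we include the first step.

No analogue of (A5) is displayed in the supplement. However, the weight assumption remains true when $K$ is decreased. The assertion of consistency as $\min\{K,n\}\to\infty$ therefore covers every slower sequence $L\to\infty$, and so implies (A5) by Theorem 2(ii). Thus, under the hypotheses above, **Theorem 1 applies to every model sequence for which the original assertion is true.** The following example shows that (A5) cannot simply be deleted when $\beta_0$ varies freely with $n$.

**Example 1:** Let $p\to\infty$, as slowly as desired, with $p^2=o(n)$. Take $\mathcal M=\{1,\dots,p\}$ and $K\to\infty$ with $K=o(p)$. Let $X_i\sim N(0,I_p)$ and $\varepsilon_i\sim N(0,1/2)$ be independent. Put $u=(0,1,\dots,1)^\top/\sqrt{p-1}$ and $\beta_0=(1/2,0,\dots,0)^\top+u/2$. Then (A1)–(A4) hold. Lemmas 1(i) and 3 below give $\|\widehat\beta^K\|_1=O_p(\sqrt K)$, so

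$$
\|\widehat\beta^K-\beta_0\|\ge u^\top(\beta_0-\widehat\beta^K)=1/2-O_p\big(\sqrt{K/p}\big)\to_p1/2 .
$$

The only earlier proof of the theorem known to us is the one in the supplement. It first shows by contradiction that the largest residual correlation $\widehat\rho_{K(1)}$ tends to zero. This involves ordering the correlations, splitting them at a threshold, and estimating the weights of each group and of the null model. It then passes to the coefficients through two maximal inequalities and a uniform sparse eigenvalue lemma, whose proofs are referred to other papers. Just before its display (0.15), it also passes from $\widehat\rho_{K(1)}\to_p0$ to $s^{1/2}\widehat\rho_{K(1)}\to_p0$. That inference is justified for bounded $s$, in which case (A5) is automatic.

The proof below never shows that $\widehat\rho_{K(1)}$ tends to zero and never estimates an individual weight. Two applications of Jensen's inequality and a harmonic sum bound the residual sum of squares for every sample. A quadratic inequality then gives consistency. The only exponential bound needed is a one-sided estimate for column lengths, which is proved in Lemma 3.

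## Section 3: Useful Lemmas

We need three lemmas, of which the first two are deterministic. The inequality behind Lemma 1(i) is Theorem 2 of Lan et al. (2018), obtained here by convexity. Lemma 1(ii) is a multiplicative version of the familiar fact that exponential weights nearly attain the best score; see Leung and Barron (2006). Lemma 2 adapts the harmonic series argument of Jones (1987) and the tracking of $L_1$ norms in DeVore and Temlyakov (1996). Its comparison of inexact greedy steps with an arbitrary reference vector follows Zhang and Yu (2005). For the related $L_2$ boosting estimator, Bühlmann (2006) used greedy approximation to prove prediction consistency when $\|\beta_0\|_1=O(1)$. Lemma 3 is standard. All three lemmas are proved here without using any of these results.

Define

$$
y=\max\{1,\|\mathbf Y\|_n\},\qquad d_k=\|\mathbf Y_k\|_n^2-\|\mathbf Y_{k+1}\|_n^2,\qquad g_k=\max_j\|H_j\mathbf Y_k\|_n,
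$$

and let $\|v\|_*=\sum_{j=1}^p\|\mathbf X_j\|_n|v_j|$. Since $|\langle\mathbf Y_k,\mathbf X_j\rangle_n|=\|H_j\mathbf Y_k\|_n\|\mathbf X_j\|_n$, the triangle inequality gives

$$
\|\mathbf Xv\|_n\le\|v\|_*\qquad\text{and}\qquad\langle\mathbf Y_k,\mathbf Xv\rangle_n\le g_k\|v\|_*. \tag{0.3}
$$

**Lemma 1.** *For every sample and every $k\ge1$: (i) $d_k\ge0$ and $\|\widehat\beta^k\|_*\le y\sqrt k$; (ii) $g_k^2\le d_k+\delta y^2$.*

**Lemma 2.** *If $m\ge1$, then for every sample and every $b\in\mathbb R^p$,*

$$
\|\mathbf Y-\mathbf X\widehat\beta^K\|_n^2-\|\mathbf Y-\mathbf Xb\|_n^2\le4y^2\Big\{\log\Big(1+\frac{m}{1+\|b\|_*^2}\Big)\Big\}^{-1/2}.
$$

**Lemma 3.** *Assume (A1) and (A2). Then $y=O_p(1)$, $\|\varepsilon\|_n=O_p(1)$, and $\eta:=\|n^{-1}\mathbf X_{(\mathcal M)}^\top\varepsilon\|\to_p0$. Moreover, with probability tending to one, all $v\in\mathbb R^p$ satisfy*

$$
\|v\|_1\le2\|v\|_*\qquad\text{and}\qquad\tau_1\|v_{\mathcal M}\|^2\le\|\mathbf Xv_{\mathcal M}\|_n^2\le\tau_2\|v_{\mathcal M}\|^2. \tag{0.4}
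$$

**Proof of Lemma 1.** By Pythagoras' theorem, $\|r_{kj}\|_n^2=\|\mathbf Y_k\|_n^2-\|H_j\mathbf Y_k\|_n^2$. Jensen's inequality for $\|\cdot\|_n^2$, applied to (0.2), gives

$$
d_k\ge\sum_j\widehat w_{kj}\|H_j\mathbf Y_k\|_n^2\ge\Big(\sum_j\widehat w_{kj}\|H_j\mathbf Y_k\|_n\Big)^2=\|\widehat\beta^k-\widehat\beta^{k-1}\|_*^2 .
$$

The $d_l$ telescope, so $\sum_{l\le k}d_l\le y^2$. Hence $\|\widehat\beta^k\|_*\le\sum_{l\le k}\sqrt{d_l}\le y\sqrt k$, which proves (i).

Now apply Jensen's inequality to (0.2) with the convex function $\|\cdot\|_n^n$. The powers in (0.1) cancel, and every $\pi_l\ge1$, so

$$
\|\mathbf Y_{k+1}\|_n^n\le\sum_j\widehat w_{kj}\|r_{kj}\|_n^n=\frac{N}{\sum_l\pi_l\|r_{kl}\|_n^{-n}}\le N\min_j\|r_{kj}\|_n^n .
$$

If some $r_{kj}=0$, both ends of this chain are zero. Raising both ends to the power $2/n$ yields

$$
\|\mathbf Y_k\|_n^2-g_k^2\ge e^{-\delta}\|\mathbf Y_{k+1}\|_n^2\ge\|\mathbf Y_{k+1}\|_n^2-\delta y^2,
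$$

which is (ii). ∎

**Proof of Lemma 2.** Call the left-hand side $D$. We may assume $D>0$. For $k\le m$, we use in turn the monotonicity of $\|\mathbf Y_k\|_n$, the inequality $\|u\|_n^2-\|v\|_n^2\le2\langle u,u-v\rangle_n$, and (0.3) with Lemma 1(i):

$$
D\le\|\mathbf Y_k\|_n^2-\|\mathbf Y-\mathbf Xb\|_n^2\le2\big\langle\mathbf Y_k,\mathbf X(b-\widehat\beta^{k-1})\big\rangle_n\le2yg_k\big(\|b\|_*+\sqrt k\big).
$$

Thus $D^2/(\|b\|_*^2+k)\le8y^2g_k^2$. Summing over $k$, and using Lemma 1(ii) and $m\delta\le1$, we obtain

$$
D^2\sum_{k=1}^m\frac1{\|b\|_*^2+k}\le8y^2\Big(\sum_{k=1}^md_k+m\delta y^2\Big)\le16y^4 .
$$

The sum on the left is at least $\int_1^{m+1}(\|b\|_*^2+t)^{-1}dt$, which is the logarithm in the statement. ∎

**Proof of Lemma 3.** We have $E\|\varepsilon\|_n^2\le E\|\mathbf Y\|_n^2=1$ and $E\eta^2\le s\mu/n\to0$, so Markov's inequality gives the first three claims.

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $E\exp(-tX_{ij}^2)\le\exp(-t+\mu t^2/2)$ for $t>0$. Markov's inequality with $t=1/(2\mu)$ gives

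$$
P\Big(\min_j\|\mathbf X_j\|_n^2\le1/2\Big)\le p\exp\{n(-t/2+\mu t^2/2)\}=p\,e^{-n/(8\mu)}\to0 .
$$

This proves the first part of (0.4). The second part is immediate under (A2)(b). Under (A2)(a), it follows because the Frobenius norm dominates the operator norm and $E\|\widehat\Sigma-\Sigma\|_F^2\le s^2\mu/n\to0$. ∎

## Section 4: Proofs of Theorems 1–2

**Proof of Theorem 1:** We work on the event (0.4). Step I shows that $\widehat\beta^K$ fits the data almost as well as $\beta_0$, and Step II converts this into a bound on $\Delta=\beta_0-\widehat\beta^K$.

STEP I. Take $b$ from (A5). Since $E\|b\|_*\le\|b\|_1$, we have $1+\|b\|_*^2=o_p(m)$, so the bound in Lemma 2 is $o_p(1)$. By (0.4), (A3) and (A5),

$$
\|\mathbf X(\beta_0-b)\|_n\le\sqrt{\tau_2}\,\|\beta_0-b\|+\|\mathbf X\beta_{0,\mathcal M^c}\|_n=o_p(1).
$$

Therefore

$$
\|\varepsilon+\mathbf X\Delta\|_n=\|\mathbf Y-\mathbf X\widehat\beta^K\|_n\le\|\mathbf Y-\mathbf Xb\|_n+o_p(1)\le\|\varepsilon\|_n+o_p(1). \tag{0.5}
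$$

STEP II. Since $\|\mathbf X_j\|_n|\widehat\beta_{kj}|=\|H_j\mathbf Y_k\|_n\le y$, Condition (A4) gives

$$
\|\widehat\beta^K_{\mathcal M^c}\|_*\le y\sum_{k=1}^K\sum_{j\in\mathcal M^c}\widehat w_{kj}=o_p(1).
$$

By (0.3), (0.4) and (A3), both $\|\mathbf X\Delta_{\mathcal M^c}\|_n$ and $\|\Delta_{\mathcal M^c}\|$ are then $o_p(1)$. Hence (0.5) becomes $\|\varepsilon+\mathbf X\Delta_{\mathcal M}\|_n\le\|\varepsilon\|_n+o_p(1)$. Squaring and cancelling $\|\varepsilon\|_n^2=O_p(1)$, we obtain

$$
\tau_1\|\Delta_{\mathcal M}\|^2-2\eta\|\Delta_{\mathcal M}\|\le\|\mathbf X\Delta_{\mathcal M}\|_n^2+2\langle\varepsilon,\mathbf X\Delta_{\mathcal M}\rangle_n\le o_p(1).
$$

The left-hand side is at least $\tau_1\|\Delta_{\mathcal M}\|^2/2-2\eta^2/\tau_1$, and $\eta\to_p0$. Thus $\|\Delta_{\mathcal M}\|\to_p0$, and so $\|\Delta\|\to_p0$. ∎

**Proof of Theorem 2:** (i) In the first two cases take $b=\beta_{0,\mathcal M}$, so that $\|b-\beta_0\|\to0$ by (A3). If $\|\beta_0\|_1=O(1)$, then $\|b\|_1^2=O(1)=o(m)$. If $s=o(m)$, use $\|b\|_1^2\le s\|b\|^2$. Here the nonrandom sequence $\|b\|$ is bounded, because on the event (0.4)

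$$
\sqrt{\tau_1}\,\|b\|\le\|\mathbf Xb\|_n\le\|\mathbf Y\|_n+\|\varepsilon\|_n+\|\mathbf X\beta_{0,\mathcal M^c}\|_n=O_p(1).
$$

In the third case, let $b$ retain the coordinates $j\in\mathcal M$ of $\beta_0$ with $j\le\sqrt m$. Then $\|b\|_1^2\le\sqrt m\,\|\beta_0\|^2=o(m)$, and $\|b-\beta_0\|^2\le\|\beta_{0,\mathcal M^c}\|^2+\sum_{j>\sqrt m}\beta_{0j}^2\to0$.

(ii) Take $L=\lceil\sqrt m\rceil\le K$, and choose $t_n\to0$ such that $P(\|\widehat\beta^L-\beta_0\|\le t_n)\to1$. Markov's inequality gives $P(y\le2)\ge3/4$. For each large $n$ there is therefore a sample on which $\|\widehat\beta^L-\beta_0\|\le t_n$, $y\le2$ and (0.4) all hold. Let $b$ be the value of $\widehat\beta^L_{\mathcal M}$ at one such sample. This vector is nonrandom, and $\|b-\beta_0\|\le t_n+\|\beta_{0,\mathcal M^c}\|\to0$. Lemma 1(i) and (0.4) give $\|b\|_1^2\le16L=o(m)$, so (A5) holds. ∎
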